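# What Should Humans Check When the Loss Is Unknown? Optimal Dispatching for All Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who can recheck only a few of an AI system's factor-level assessments must be told which ones. Tan, Sagan, Lei and Blanchet (2026) showed that, for squared loss and a well-specified predictor, the best choice maximizes a contextual reward. We ask for one choice that serves a whole class of losses. Using $mk$ queries in a single batch, how close can one rule come to the best $k$-query rule of every loss in the class?

We show that the answer is governed by the Kolmogorov widths of the class. If they decay like $n^{-r}$, then under a mild covering condition the optimal worst-case regret is $m^{-\min\{1,\,1/2+r\}}$, up to logarithms. Nothing is assumed about the joint law of the signals. For a bounded score and Lipschitz losses the rate is $1/m$, and an explicit deterministic rule attains it, whereas greedy value-of-information selection cannot beat $m^{-1/2}$. A finite-sample version needs no well-specification.

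## 1 Introduction

The same expert judgments often feed several decisions. Reviews are used to predict a score, to accept or reject, and to shortlist for awards. Each use has its own loss. If an AI has assessed every factor and an expert can recheck only a few, the factors must be picked before anyone knows how the answers will be used.

Tan et al. (2026) formalized the choice of factors as a *dispatching* problem. Their Theorem 1 assumes squared loss and a well-specified predictor. It shows that the optimal rule queries the subset $S$ that maximizes $\mathbb E[\mathbb E[Y\mid A,H_S]^2\mid Z=z]$. That rule can fail for other losses however large its budget is (Example 1). We determine how much budget one rule needs in order to compete under all losses simultaneously.

**Our contributions.**

- We extend the reduction to contextual reward maximization from one loss to a class of losses on a general outcome space, with a regret bound in terms of the widths of the class (Theorem 1). For $m=1$ the rule is that of Tan et al.
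- We prove a lower bound in terms of the same widths (Theorem 2). This gives the optimal exponent for Hölder losses of every smoothness and dimension (Corollary 3).
- For a real score and Lipschitz losses, we give an explicit deterministic rule with the optimal exponent (Theorem 5).
- We remove well-specification and learn the rule from finitely many records (Theorem 6).

**Related work.** Three lines of work are closest to ours; Table 1 compares the guarantees.

1. *Information acquisition.* For any one fixed loss, selection reduces to maximizing the value of information (DeGroot, 1962; Chen and Waggoner, 2016). For many losses, the standard tool is the energy-increment argument, used for instance in correlation rounding (Raghavendra and Tan, 2012). One adds signals until no candidate moves the posterior much, which gives regret of order $m^{-1/2}$. We know of no better earlier bound for real-valued outcomes.
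2. *Comparison of experiments.* Our regret is a version of the deficiency of Le Cam (1964), which quantifies the order of Blackwell (1953). De Heide (2026) studies exact data reduction before the target is known. We bound the number of experiments needed to approximately dominate every member of a family.
3. *Omniprediction.* Gopalan et al. (2022) ask for one *prediction* that serves many losses. Gopalan et al. (2024) use low-dimensional approximation of the loss class for this purpose, as we do. For binary outcomes, Gibbs and Tibshirani (2025) reduce the task to combining $m$ threshold predictors, at error $1/m$. Our shared object is the *set of queries*, and each loss keeps its own predictor. Theorem 6 follows the game-and-averaging scheme of Okoroafor et al. (2025) and Lu et al. (2025).

*Table 1. Worst-case regret over Lipschitz losses on $[0,1]$, with $mk$ queries.*

| Rule | Regret |
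|---|---|
| Squared-loss reward (Tan et al., 2026) | constant |
| Energy increment | $m^{-1/2}$ |
| **Theorem 1** | $O(\log^2 m/m)$ |
| Any rule (**Theorem 2**) | $\Omega(1/(m\log^2 m))$ |

## 2 Problem Setting

An instance carries an outcome $Y\in\mathcal Y$, an AI signal $A$ that is always seen, and human signals $H_1,\dots,H_J$. They take values in standard Borel spaces and have an arbitrary joint law. The context $Z$ is a fixed function of $A$. A *rule* $\pi$ maps $Z$, and possibly an independent random seed, to a set of factors, all of which are queried at once. We write $k$ for the budget $n_{\rm sel}$ of Tan et al., and $\mathcal S$ for the family of subsets of size at most $k$.

Let $\mathcal V$ be a convex class of measurable functions $\mathcal Y\to[-1,1]$ with $\mathcal V=-\mathcal V$. A loss $\ell(y,a)$ with finitely many actions is *admissible* if each $\ell(\cdot,a)$ is a constant plus a member of $\mathcal V$. Our running example is $\mathcal Y=[0,1]$ with the 1-Lipschitz functions. By refining a grid of actions, it covers absolute error, quantile losses and half the squared error.

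Let $B_\ell(T\mid z)=\inf_g\mathbb E[\ell(Y,g(A,H_T))\mid Z=z]$ be the Bayes risk. With suprema over admissible losses, define

$$
\delta_z(T,S)=\sup_\ell\{B_\ell(T\mid z)-B_\ell(S\mid z)\},
$$

$$
\operatorname{Reg}(\pi)=\sup_\ell\,\mathbb E\Big[B_\ell(\pi(Z)\mid Z)-\min_{S\in\mathcal S}B_\ell(S\mid Z)\Big].
$$

Thus the benchmark knows the loss, while $\pi$ does not. Our goal is to find

$$
\mathfrak R(m)=\sup_{J,\ \text{law}}\ \inf_{|\pi|\le mk}\operatorname{Reg}(\pi).
$$

Throughout, $c$ and $C$ denote positive absolute constants.

**Example 1.** Let $A$ be constant and let $H_0,\dots,H_n$ be independent fair signs. Let $W$ be independent of them, equal to $1$ with probability $2/3$ and to $-2$ otherwise. Put

$$Y=\frac12+\frac{H_0W}8+\frac1{100n}\sum_{j=1}^nH_j .$$

With budget $n$, the squared-loss rule selects $\{1,\dots,n\}$, and the best mean absolute error is then $1/6$. Querying $H_0$ alone gives at most $1/8+1/100$. The regret exceeds $0.03$ for every $n$.

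## 3 Optimal Selection Rules

We first construct a rule for a general class and show that its rate is optimal. We then specialize to Lipschitz losses, where the rule can be made deterministic and explicit.

### 3.1 Reduction to contextual reward maximization under a class of losses

**Assumption 1 (Finite resolution).** For each $m$, the space $\mathcal Y$ can be partitioned into $q_m<\infty$ measurable cells, on each of which every $v\in\mathcal V$ varies by at most $1/m$.

For $n\ge1$, define the width

$$
w_n=\sup_\mu\ \inf_U\ \sup_{v\in\mathcal V}\operatorname{dist}_{L^2(\mu)}(v,U).
$$

Here $\mu$ ranges over finitely supported probability measures, and $U$ over subspaces of dimension at most $n$ that contain the constants.

Fix any measurable choice $S^*(z)\in\mathcal S$; for real outcomes we take the squared-loss optimum. Given a distribution $\rho$ on $\mathcal S$, draw $S_1,\dots,S_{m-1}$ independently from $\rho$ and set

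$$
T=S^*(z)\cup S_1\cup\dots\cup S_{m-1},\qquad R_S(z;\rho)=\mathbb E\,\delta_z(T,S).
$$

The reward $R_S$ measures how far $S$ beats the sampled set under the loss most favorable to $S$.

**Theorem 1 (Reduction under a class of losses).** *Under Assumption 1, there are distributions $\rho_z$, measurable in $z$, such that*

$$\operatorname{supp}\rho_z\subseteq\arg\max_{S\in\mathcal S}R_S(z;\rho_z).$$

*For any such choice, the rule that queries $T$ uses at most $mk$ factors and has regret at most*

$$
\varepsilon_m:=C\,\frac{\log(2m)\log(2mq_m)}{m}\Big(1+\sum_{n=1}^m\frac{w_n}{\sqrt n}\Big).
$$

The bound does not depend on $J$ or $k$. Since $T\supseteq S^*(z)$, the squared-loss guarantee of Tan et al. is retained.

The proof does not try to make every further query uninformative. It shows that a candidate's move of the posterior is harmless if later queries move the posterior further in the same direction. The widths limit how often this can fail. The details are in Appendix A.

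### 3.2 A matching lower bound

**Theorem 2 (Lower bound).** *For every class $\mathcal V$, every $k$, and every integer $n$ with $2\log_2(8m)\le n\le m$,*

$$
\mathfrak R(m)\ \ge\ \frac{c\,\sqrt n\,w_n}{m\log^{3/2}m}-\frac1{m^2}.
$$

**Corollary 3 (Optimal exponent).** *If $\log q_m=O(\log m)$ and $w_n\asymp n^{-r}$, then, up to powers of $\log m$,*

$$
\boxed{\ \mathfrak R(m)\asymp m^{-\min\{1,\ 1/2+r\}}.\ }
$$

*For the unit ball of the Hölder space $C^\beta([0,1]^D)$ this holds with $r=\beta/D$, for all $\beta>0$ and $D\ge1$. For Lipschitz losses on $[0,1]$ and large $m$,*

$$\frac{c}{m\log^2m}\le\mathfrak R(m)\le\frac{C\log^2m}{m}.$$

Both results are proved in Appendix B.

**Interpretation.** There are two regimes, separated by $\beta=D/2$.

- For rough losses, the hard instances contain many weak signals, each relevant to a different decision.
- For smooth losses, they contain many rare events, each requiring its own query. The exponent then stays at $1$.

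The proof uses all scales of the outcome together. Rounding a score to $K$ values and treating them as unstructured labels in Theorem 1 would give only $1/K+\sqrt K/m$, which is at best of order $m^{-2/3}$.

The standard greedy rule does not reach the optimal rate, whichever loss or entropy guides it.

**Proposition 4.** *Let $\mathcal Y=\{0,\frac12,1\}$ and $k=1$. Let $F$ be a finite convex function on the distributions over $\mathcal Y$ that is not affine on the interior of the simplex. Consider the rule that, $m$ times in turn, adds the factor that most increases $\mathbb EF(\text{posterior})$. Its worst-case regret over Lipschitz losses is at least $c_F\,m^{-1/2}$, where $c_F>0$.*

### 3.3 Lipschitz assumption: an explicit reward in deterministic selection

Let $\mathcal Y=[0,1]$, $m\ge2$ and $L=\lceil\log_2m\rceil$. Let $(h_i)$ be the orthonormal Haar basis of the step functions on the grid of mesh $2^{-L}$, signed so that $\psi_i(y)=\int_0^yh_i\ge0$. Starting from $T_0=S^*(z)$, we build sets $T_0\subseteq\dots\subseteq T_m$. Write

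$$
\Psi_t=\mathbb E[\psi(Y)\mid A,H_{T_t}],\qquad
\Delta_t^S=\mathbb E[\psi(Y)\mid A,H_{T_t\cup S}]-\Psi_t,\qquad
\Delta_t=\Psi_{t+1}-\Psi_t .
$$

For each scale $\lambda\in\{2^{-1},\dots,2^{-L}\}$, set $\gamma=L^{3/2}\lambda^{3/4}$, $b=\lceil m\sqrt\lambda/(200L^2)\rceil$, and

$$
N_t=\{i:\Psi_{t,i}>\gamma\},\qquad
G_t=\lambda^2I+\sum_{b\lfloor t/b\rfloor\le s<t}\Delta_s\Delta_s^\top .
$$

With $\vartheta=1/72$, call a vector $x$ *familiar* at $(t,\lambda)$ if

$$\|x_{N_t^c}\|\le\vartheta\lambda/4\qquad\text{and}\qquad x^\top G_t^{-1}x\le\vartheta^2 .$$

Let $T_{t+1}=T_t\cup S_{t+1}$, where $S_{t+1}\in\mathcal S$ maximizes

$$
R_S^{(t)}(z)=\sum_\lambda\lambda\;\mathbb P\big(\Delta_t^S\text{ is unfamiliar at }(t,\lambda)\mid Z=z\big).
$$

Ties are broken in a fixed order. The sets depend only on $z$ and the law, so the expert still receives a single batch of queries.

**Theorem 5 (Deterministic selection).** *The rule $z\mapsto T_m$ queries at most $(m+1)k$ factors. Its regret over all 1-Lipschitz losses is at most $C\log^3m/m$.*

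The reward favors subsets that move the posterior in directions where recent subsets have not moved it. The proof is in Appendix C.

## 4 Application: Learning from Historical Decisions

In practice the law is unknown and the available predictors may be misspecified. Let $\mathcal C$ be a finite family of *pipelines*, each a $k$-query rule followed by an arbitrary predictor with values in a fixed finite action set. Write $a_p$ for the action of pipeline $p$. Let $\mathcal L$ be a finite family of admissible losses on this action set, with values in $[0,1]$.

**Theorem 6 (No well-specification).** *Under Assumption 1, from $N$ independent copies of $(Y,A,H)$ one can construct a randomized rule with at most $mk$ queries, and a decision $\hat a_\ell$ based on these queries and $A$ for each $\ell\in\mathcal L$. With probability at least $1-\eta$, simultaneously for all $\ell\in\mathcal L$,*

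$$
\mathbb E\,\ell(Y,\hat a_\ell)\le\min_{p\in\mathcal C}\mathbb E\,\ell(Y,a_p)+\varepsilon_m+\sqrt{\frac{8\log(|\mathcal C||\mathcal L|/\eta)}{N}} .
$$

The proof is in Appendix D. As an example, consider all losses $[0,1]^2\to[0,1]$ that are 1-Lipschitz in each argument. They have an $\epsilon$-net of size $e^{O(\epsilon^{-2})}$. After rounding the actions, we obtain excess risk $O(\epsilon)$ for all of them with $O(k\epsilon^{-1}\log^2(1/\epsilon))$ queries and $O(\epsilon^{-4}+\epsilon^{-2}\log(|\mathcal C|/\eta))$ records.

## 5 Discussion

Choosing what an expert checks need not commit the final decision maker to a loss. For a bounded score, accuracy $\epsilon$ under every Lipschitz loss costs a factor of about $1/\epsilon$ in the budget, and in the worst case this cost is unavoidable.

**Limitations.** (i) The upper and lower bounds differ by logarithmic factors, and they need not match when the widths decay faster than polynomially. (ii) The rules search over subsets, and we make no claim of computational efficiency. (iii) The constants are not optimized, so the bounds are informative only when there are many factors. (iv) We prove the deterministic guarantee only for Lipschitz losses of a real score.

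## A General Setting: Proof of Theorem 1

The theorem follows from a leave-one-out inequality.

**Proposition A.1.** *Let $X_1,\dots,X_m$ be arbitrary signals about $Y$. Let $\delta_j$ be the supremum, over admissible losses, of the Bayes risk given $(X_i)_{i\ne j}$ minus the Bayes risk given $X_j$. Under Assumption 1, $\frac1m\sum_j\delta_j\le\varepsilon_m$.*

**Proof of Theorem 1.** The rewards are polynomials in $\rho$. Kakutani's theorem, applied to the map sending $\rho$ to the distributions on $\arg\max_SR_S(z;\rho)$, gives a fixed point.

By Assumption 1, $\mathcal V$ is separable in the supremum norm, so the rewards are measurable in $z$. The fixed points are the minimizers of $\max_SR_S-\sum_S\rho(S)R_S$. The measurable maximum theorem therefore gives a measurable choice.

Condition on $Z=z$ and draw $S_1,\dots,S_m$ independently from $\rho_z$. Apply Proposition A.1 to $X_j=(A,H_{S_j})$. By exchangeability,

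$$
\max_SR_S(z;\rho_z)=\sum_S\rho_z(S)R_S(z;\rho_z)\le\mathbb E\,\delta_z(S_1\cup\dots\cup S_{m-1},S_m)\le\varepsilon_m .
$$

Integrating over $z$ finishes the proof. ∎

### A.1 Three lemmas

**Lemma A.2.** *Let $\mathcal V\subset\mathbb R^q$ be bounded, convex and symmetric. Let $\varphi$ be a maximum of finitely many affine functions with slopes in $\mathcal V$. Let $X$ and $P$ be bounded random vectors with common mean $p$, and set*

$$\kappa(v)=\mathbb E|\langle v,P-p\rangle|,\qquad r(x)=\sup_{v\in\mathcal V}\{\langle v,x\rangle-\kappa(v)/4\}.$$

*Then $\mathbb E\varphi(X)-\mathbb E\varphi(P)\le2\,\mathbb E\,r(X-p)$.*

*Proof.* Only the marginal laws matter, so take $X$, a copy $X'$ of $X$, and $P$ independent. Let $a,a'$ be the affine pieces active at $X,X'$, with slopes $g,g'$. Put $v=(g-g')/2\in\mathcal V$. Then

$$\varphi(P)\ge\tfrac12\big(a(P)+a'(P)\big)+\tfrac12|a(P)-a'(P)|.$$

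By independence,

$$\mathbb Ea'(P)=\mathbb Ea(P)=\mathbb E\varphi(X)-\mathbb E\langle g,X-p\rangle=\mathbb E\varphi(X)-2\,\mathbb E\langle v,X-p\rangle .$$

For a centered $\xi$ and a constant $u$, we have $\mathbb E|\xi|\le\mathbb E|\xi+u|+|u|\le2\,\mathbb E|\xi+u|$. Hence $\mathbb E[\,|a(P)-a'(P)|\mid X,X']\ge\kappa(v)$. Together these give

$$\mathbb E\varphi(X)-\mathbb E\varphi(P)\le2\,\mathbb E[\langle v,X-p\rangle-\kappa(v)/4].\qquad∎$$

We use the inequality of Burkholder (1973): a finite real martingale difference sequence $(\xi_s)$ satisfies, for every $a>0$,

$$
a\,\mathbb P\Big(\sum_s\xi_s^2\ge a^2\Big)\le3\,\mathbb E\Big|\sum_s\xi_s\Big|. \tag{1}
$$

The next lemma transfers (1) to a tangent sequence by a standard decoupling argument (de la Peña and Giné, 1999).

**Lemma A.3.** *Let $(\xi'_s)$ be adapted to the same filtration as $(\xi_s)$, and suppose that $\xi_s'$ and $\xi_s$ have the same conditional law given the past. Then $a\,\mathbb P(\sum_s\xi_s'^2\ge a^2)\le15\,\mathbb E|\sum_s\xi_s|$.*

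*Proof.* Put $\sigma^2=\sum\xi_s^2$ and $\kappa=\mathbb E|\sum\xi_s|$. Integrating (1) gives $\mathbb E\min(\sigma^2,a^2)\le6\kappa a$. The indicators $\chi_s=\mathbf 1\{\sum_{u<s}\xi_u^2<a^2\}$ are predictable, so

$$
\mathbb E\sum_s\chi_s\min(\xi_s'^2,a^2)=\mathbb E\sum_s\chi_s\min(\xi_s^2,a^2)\le2\,\mathbb E\min(\sigma^2,a^2)\le12\kappa a .
$$

On $\{\sigma<a\}$ every $\chi_s$ equals $1$. By (1) and Markov's inequality, the probability in question is at most $3\kappa/a+12\kappa/a$. ∎

The third lemma is deterministic. Its counting step is the elliptical potential argument (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013).

**Lemma A.4.** *Let $x_0,\dots,x_{M-1}$ be signed measures of total mass zero on a finite subset of $\mathcal Y$. With $\theta=1/120$, define*

$$
\sigma_t(v)=\Big(\sum_{s>t}\langle v,x_s\rangle^2\Big)^{1/2},\qquad
e_t(x)=\sup_{v\in\mathcal V}\{\langle v,x\rangle-\theta\sigma_t(v)\}\ge0 .
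$$

*Put $\mu(y)=(\sum_tx_t(y)^2)^{1/2}$ and $W=\sum_y\mu(y)$. Then*

$$\sum_te_t(x_t)\le CW\log(2M)\Big(1+\sum_{n\le M}\frac{w_n}{\sqrt n}\Big).$$

*Proof.* By homogeneity take $W=1$, and work in $L^2(\mu)$. The densities $f_t=x_t/\mu$ are orthogonal to the constants, and $\sum_t\|f_t\|^2=1$. In particular, $e_t(x_t)\le w_1$ for every $t$.

Fix $n\ge1$. Let $U$ be spanned by an optimal subspace for $\mu$ in the definition of $w_n$, together with the top $n$ eigenvectors of $\sum_tf_t\otimes f_t$. Then $\dim U\le2n$. This operator has trace one, so its remaining eigenvalues are at most $1/n$. If $u$ is the projection of $v\in\mathcal V$ on $U$, then $\|u\|\le1$ and

$$
\sum_s\langle v-u,f_s\rangle^2\le w_n^2/n . \tag{2}
$$

Let $g_t$ be the projection of $f_t$ on $U$, and let $Q_t=M^{-2}I+\sum_{s>t}g_s\otimes g_s$, acting on $U$. We have

$$\frac{\det Q_{t-1}}{\det Q_t}=1+\langle g_t,Q_t^{-1}g_t\rangle,\qquad \frac{\det Q_{-1}}{\det Q_{M-1}}\le(1+M^2)^{2n}.$$

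Hence $\langle g_t,Q_t^{-1}g_t\rangle>\theta^2$ for at most $Kn$ times $t$, where $K=\lceil2\log(1+M^2)/\log(1+\theta^2)\rceil$. At every other time, Cauchy–Schwarz gives $\langle u,f_t\rangle\le\theta(1/M+\sigma_t(u))$. By (2), at these times

$$e_t(x_t)\le1/M+2w_n/\sqrt n .$$

Sort the numbers $e_t(x_t)$ in decreasing order. The first $K$ are at most $w_1$. Those with rank in $(Kn,K(n+1)]$ satisfy the last display. Their total is therefore at most $1+3K\sum_{n\le M}w_n/\sqrt n$. ∎

### A.2 Proof of Proposition A.1

Since $\delta_j\le2$, we may assume $m\ge4$. Replace $Y$ by a representative of its cell in Assumption 1. This changes each $\delta_j$ by at most $2/m$, and $Y$ now takes at most $q=q_m$ values. For an admissible loss, minus the Bayes risk equals $\mathbb E\varphi(\text{posterior})$, with $\varphi$ as in Lemma A.2.

**A random order and its ghost increments.** Let $M=\lfloor m/4\rfloor$, and let $\nu$ be a law on $[m]$. Draw indices $I_1,\dots,I_M$ and $I'_0,\dots,I'_{M-1}$ from $\nu$, independently of each other and of the data. Let $\mathcal F_t=\sigma(I_s,X_{I_s}:s\le t)$. Write $p_t$ for the posterior of $Y$ given $\mathcal F_t$, and $p_t^j$ for the posterior given $(\mathcal F_t,X_j)$.

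For each $t<M$ and $j\in[m]$, use fresh randomness to draw $x_t^j$ from the conditional law of $p_t^j-p_t$ given $\mathcal F_t$. Put $x_t=x_t^{I'_t}$, and define $\sigma_t,e_t,\mu,W$ as in Lemma A.4. Since $p_{t+1}=p_t^{I_{t+1}}$, the construction has two properties:

- **(a)** Given $\mathcal F_t$ and the ghost draws before time $t$, the vectors $x_t$ and $p_{t+1}-p_t$ have the same law, with mean zero.
- **(b)** Given $\mathcal F_t$, each $x_t^j$ is independent of $(x_s)_{s>t}$.

**Comparison with one signal.** Let $\kappa_t$ and $r_t$ be the functions of Lemma A.2 for the conditional law of $P=p_M$ given $\mathcal F_t$. Fix $v\in\mathcal V$ and a vector $x$. By (a) and Lemma A.3, the event $\sigma_t(v)\le30\kappa_t(v)$ has conditional probability at least $1/2$. On this event, $e_t(x)\ge\langle v,x\rangle-\kappa_t(v)/4$. Since $e_t\ge0$, taking the supremum over $v$ gives

$$r_t(x)\le2\,\mathbb E[e_t(x)\mid\mathcal F_t].$$

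Jensen's inequality, Lemma A.2 applied conditionally on $\mathcal F_t$, and (b) now give

$$
\mathbb E\varphi(p_0^j)\le\mathbb E\varphi(p_t^j)\le\mathbb E\varphi(p_M)+4\,\mathbb E\,e_t(x_t^j). \tag{3}
$$

**Leaving one signal out.** Take $\nu$ uniform on $[m]\setminus\{j\}$, and write $\mathbb E^{(j)}$ for the resulting expectation. Then $\mathcal F_M$ carries no more information about $Y$ than $(X_i)_{i\ne j}$. So (3) yields $\delta_j\le4\,\mathbb E^{(j)}e_t(x_t^j)$.

Now take $\nu$ uniform on $[m]$. The posteriors, as functions of the drawn indices and the signals, do not depend on $\nu$. Hence $\mathbb E^{(j)}$ is obtained by conditioning on the event that none of the $2M$ indices equals $j$. This event has probability at least $1/2$, so $\delta_j\le8\,\mathbb E\,e_t(x_t^j)$.

The index $I'_t$ is independent of $e_t$ and of $(x_t^j)_j$. Averaging over $j$ and $t$ therefore gives

$$
\frac1m\sum_j\delta_j\le\frac8M\,\mathbb E\sum_{t<M}e_t(x_t). \tag{4}
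$$

**Bounding $W$.** Apply Lemma A.3 to the coordinate $p_t(y)$. It gives $\mathbb P(\mu(y)\ge a)\le30p_0(y)/a$. Also $\mu(y)\le\sqrt M$. Integrating the tail from $1/q$ to $\sqrt M$ and summing over $y$, we get

$$\mathbb EW\le1+30\log(q\sqrt M).$$

Combining this with (4) and Lemma A.4 proves the proposition. ∎

## B Lower Bounds: Proofs of Theorem 2, Corollary 3, and Proposition 4

### B.1 Proof of Theorem 2

Assume $w_n>0$, and let $A$ be constant.

**Biorthogonal functions.** Choose a measure $\mu$ for which the width is at least $w_n/2$. As in Auerbach's lemma, choose $v_1,\dots,v_n\in\mathcal V$ so that the volume spanned by $1,v_1,\dots,v_n$ in $L^2(\mu)$ is at least half its supremum, which is positive.

Each $v_j$ is then at distance at least $w_n/4$ from the span of $1$ and the other $v_i$. Otherwise, replacing it would more than double the volume. Rescaling the residuals gives functions $f_j$ with

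$$\|f_j\|\le1,\qquad\langle1,f_j\rangle=0,\qquad\langle v_i,f_j\rangle=\tfrac14w_n\mathbf 1\{i=j\}.$$

Let $F=(\sum_jf_j^2)^{1/2}$, so that $\int F\,d\mu\le\sqrt n$. Let $p$ be the probability measure proportional to $F\mu$. On its support put $g_j=\tau f_j/F$, where $\tau=(16\log m)^{-1/2}$. Then

$$
\sum_jg_j^2=\tau^2,\qquad\int g_j\,dp=0,\qquad\int v_ig_j\,dp=\lambda\mathbf 1\{i=j\},\qquad\frac{\tau w_n}{4\sqrt n}\le\lambda\le1 .
$$

**The law.** For $\xi\in\{\pm1\}^n$, define the signed measure

$$Q(y,\xi)=2^{-n}p(y)\Big(1+\sum_j\xi_jg_j(y)\Big).$$

Define $P$ in the same way, with the sum clipped to $[-1,1]$. Clipping is an odd map, so $P$ is a probability law for $(Y,\xi)$. By the Cauchy–Schwarz and Hoeffding inequalities,

$$\|P-Q\|_1\le\sqrt2\,\tau e^{-1/(4\tau^2)}\le m^{-4}.$$

**The factors.** Let $d=\lceil\log_2(4m/n)\rceil$, so that $d\le n/2$. For $\sigma\in\{\pm1\}^d$ and $d<j\le n$, define

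$$X_{\sigma,j}=\mathbf 1\{(\xi_1,\dots,\xi_d)=\sigma,\ \xi_j=1\}.$$

There are $2^d(n-d)\ge2m$ such signals. Represent each by $k$ factors: bits that are uniform subject to having the signal as their parity, drawn with fresh randomness.

A set of factors reveals the signals whose $k$ bits it contains, and otherwise only independent noise. Thus the benchmark can read any one signal, while a rule with budget $mk$ reads at most $m$. Given such a rule, fix a signal $X_{\sigma,j}$ that it misses with probability at least $1/2$.

**The loss.** Put $\bar v_i=v_i-\int v_i\,dp$ and

$$
u=\frac1{d+1}\Big(\sum_{i\le d}\sigma_i\bar v_i+\bar v_j-\lambda d\Big),\qquad\ell(y,a)=-a\,u(y),\quad a\in\{0,1\}.
$$

This loss is admissible, and $|u|\le3$. Moreover,

$$\sum_yQ(y,\xi)u(y)=\frac{2^{-n}\lambda}{d+1}\Big(\sum_{i\le d}\sigma_i\xi_i+\xi_j-d\Big).$$

The bracket equals $\xi_j$ on the subcube $(\xi_1,\dots,\xi_d)=\sigma$, and it is negative elsewhere. So under $Q$ the best decision based on $\xi$ is $a=X_{\sigma,j}$, which gains $\Gamma=\lambda2^{-d-1}/(d+1)$.

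On the subcube, flipping $\xi_j$ changes no other signal. Any decision made without $X_{\sigma,j}$ therefore gains at most $0$ under $Q$.

Returning to $P$, the regret is at least $\Gamma/2-3m^{-4}$. Since $2^d\le8m/n$, the theorem follows. ∎

### B.2 Proof of Corollary 3

The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $n=m$ if $r\le1/2$, and with $n=\lceil2\log_2(8m)\rceil$ otherwise.

For the Hölder ball, a regular grid shows that $\log q_m=O(\log m)$. Piecewise Taylor polynomials give $w_n\lesssim n^{-\beta/D}$.

Conversely, let $\mu$ be uniform on $2n$ points whose mutual distances are at least of order $n^{-1/D}$. Sums of disjoint bumps show that $\mathcal V$ realizes every sign pattern on these points with amplitude of order $n^{-\beta/D}$. A random sign vector has mean squared $L^2(\mu)$-distance at least $1/2$ from any subspace of dimension at most $n$. Hence $w_n\gtrsim n^{-\beta/D}$. The implied constants depend only on $\beta$ and $D$, and the Lipschitz case is $\beta=D=1$. ∎

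### B.3 Proof of Proposition 4

By Alexandrov's theorem, $F$ has a second-order expansion at almost every interior point. We can therefore choose interior points $p_+$ and $p_-$, with midpoint $p_0$, such that $F$ has an expansion at all three and

$$g=\tfrac12\big(F(p_+)+F(p_-)\big)-F(p_0)>0 .$$

Choose a nonzero 1-Lipschitz function $v$ with $|v|\le1$ that has mean zero under both $p_+$ and $p_-$.

Let $A$ be constant, let $\xi$ be a fair sign, and let $Y\sim p_\xi$. Let $I$ be independent and uniform on $[m]$, and set $H_j=\xi\mathbf 1\{I=j\}$ for $j\in[m]$. Let $H_0$ be a sign with conditional mean $\eta v(Y)$ given all these variables.

Until $H_0$ is chosen, the posterior is $p_+$, $p_-$ or $p_0$. Each new $H_j$ with $j\ge1$ increases $\mathbb EF$ by $g/m$. Adding $H_0$ would move a posterior $p$ to $p(1\pm\eta v)$ with equal probabilities, which increases $\mathbb EF$ by $O(\eta^2)$.

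If $\eta$ is a sufficiently small multiple of $m^{-1/2}$, the rule never chooses $H_0$. For the loss $-a\,v(y)$ with $a=\pm1$, its Bayes risk is then $0$, whereas $H_0$ alone gives $-\eta\,\mathbb E\,v(Y)^2$. ∎

## C Lipschitz Setting: Proof of Theorem 5

Condition on $Z=z$ and let $\mathcal F_t=\sigma(A,H_{T_t})$. We may assume that $m$ exceeds a large constant.

Linear interpolation on the grid changes a 1-Lipschitz function by at most $1/m$. By Bessel's inequality, the interpolant is a constant plus $\langle v,\psi(y)\rangle$ with $\|v\|\le1$. So it suffices to bound

$$\mathbb E\varphi(\Psi_0+\Delta_0^S)-\mathbb E\varphi(\Psi_m)$$

for $S\in\mathcal S$, where $\varphi$ is as in Lemma A.2 with the Euclidean unit ball as the set of slopes.

**Preliminaries.** The convex hull of $\psi([0,1])$ has diameter at most $1$. For $x$ in this hull, the $2^l$ coordinates at Haar level $l$ sum to at most $2^{-l/2}$. Hence

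$$
\sum_i\min\Big(1,\frac{x_i}\gamma\Big)\le\min\Big(1,\frac1\gamma\Big)+\sum_{l\ge0}\min\Big(2^l,\frac{2^{-l/2}}\gamma\Big)\le7\gamma^{-2/3}=\frac7{L\sqrt\lambda}. \tag{5}
$$

Let $\bar N_s=\bigcup_{t\ge s}N_t$. The maximal inequality for nonnegative martingales and (5) give

$$
\mathbb E\big[\,|\bar N_s|\mid\mathcal F_s\big]\le7/(L\sqrt\lambda). \tag{6}
$$

Write $|x|_G=(x^\top G^{-1}x)^{1/2}$ and $\mathcal D_N(G)=\log\det\big((G^{-1})_{NN}\big)$, with $\mathcal D_\emptyset=0$. The function $\mathcal D_N$ has three properties:

- It is nonincreasing in $G$.
- It varies by at most $3L|N|$ over $\lambda^2I\preceq G\preceq(m+1)I$.
- If $G\preceq G'$ and $|u|_{G'}^2\le\alpha|u|_G^2$ for some nonzero $u$ supported on $N$, then $\mathcal D_N(G')\le\mathcal D_N(G)+\log\alpha$.

A *block* at scale $\lambda$ is a maximal set of times $t<m$ with the same value of $\lfloor t/b\rfloor$.

**Step 1: the total reward is small.** Fix $\lambda$. The concave potential $\sum_ix_i/(x_i+\gamma)$ lies in $[0,7\gamma^{-2/3}]$ by (5). When a coordinate $x_i\le\gamma$ moves by $u_i$, its term falls below the tangent line by

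$$
\frac{\gamma u_i^2}{(x_i+\gamma)^2(x_i+\gamma+u_i)}\ge\frac{u_i^2}{4\gamma(2\gamma+|u_i|)} .
$$

If $\Delta_t$ violates the first condition of familiarity, these gaps sum to at least $c\lambda^2/\gamma^2$, because $\lambda\le\gamma$. The tangent terms have mean zero. So the expected number of such times is at most $C\gamma^{4/3}/\lambda^2=CL^2/\lambda$.

Suppose instead that $x=\Delta_t$ satisfies the first condition but not the second. Let $u$ be its restriction to $N_t$, and let $G=G_t$. Then $|x-u|_G\le\vartheta/4<|x|_G/4$. Hence $u\ne0$ and $(u^\top G^{-1}x)^2\ge\frac{15}{16}|u|_G^2|x|_G^2$. The Sherman–Morrison formula gives

$$|u|^2_{G+xx^\top}\le(1-\vartheta^2/2)\,|u|_G^2 .$$

So $\mathcal D_{\bar N_0}$ drops by at least $\vartheta^2/2$, which can happen at most $CL|\bar N_0|$ times per block. There are at most $CL^2/\sqrt\lambda$ blocks. By (6), the expected number of such times is again at most $CL^2/\lambda$.

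Summing over the scales and using the choice of $S_{t+1}$, we obtain

$$
\sum_{t<m}\max_SR_S^{(t)}\le CL^3. \tag{7}
$$

**Step 2: the future usually dominates the recent past.** Let $V_t=\lambda^2I+\sum_{t\le s<m}\Delta_s\Delta_s^\top$. Say that $(t,\lambda)$ *fails* if $|u|_{V_t}>2|u|_{G_t}$ for some $u$ supported on $N_t$.

If $t$ lies in the block $[a,a')$, then $G_t\preceq V_a$ and $V_{a'}\preceq V_t$. A failure at a time $t\ge s$ therefore forces

$$\mathcal D_{\bar N_s}(V_{a'})-\mathcal D_{\bar N_s}(V_a)\ge\log4 .$$

So at most $3L|\bar N_s|$ blocks contain such a failure. By (6), the expected number of failures at scale $\lambda$ from time $s$ on, given $\mathcal F_s$, is at most $21b/\sqrt\lambda$. Summed over the scales, this is at most $21m/(200L)+C\sqrt m\le0.11\,m/L$.

Call $t<m$ *safe* if, for every $\lambda$, the probability that $(t,\lambda)$ fails given $\mathcal F_t$ is at most $1/2$. Safety is $\mathcal F_t$-measurable. By Markov's inequality, the expected number of unsafe times $t\ge s$, given $\mathcal F_s$, is at most $0.22\,m/L$.

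Let $U$ be the total number of unsafe times. Sum over increasing $L$-tuples of times and condition successively, as in Khasminskii's lemma. This gives $\mathbb E\binom UL\le(0.22\,m/L)^L$. Since $\binom UL\ge(m/(2L))^L$ when $U\ge m/2$,

$$
\mathbb P(U\ge m/2)\le0.44^L\le1/m. \tag{8}
$$

**Step 3: familiar moves are harmless at safe times.** Let $\kappa_t$ and $r_t$ be the functions of Lemma A.2 for the law of $\Psi_m$ given $\mathcal F_t$. Suppose that $t$ is safe and $x$ is familiar at $(t,\lambda)$. Let $u$ be the restriction of $x$ to $N_t$. With conditional probability at least $1/2$,

$$|x|_{V_t}\le2|u|_{G_t}+\vartheta/4\le3\vartheta .$$

On this event, every $v$ with $\|v\|\le1$ satisfies

$$\langle v,x\rangle\le3\vartheta\Big(\lambda+\Big(\sum_{s\ge t}\langle v,\Delta_s\rangle^2\Big)^{1/2}\Big).$$

By (1), $\langle v,x\rangle\le3\vartheta(\lambda+6\kappa_t(v))$. As $18\vartheta=1/4$, this gives $r_t(x)\le\lambda$.

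For $\|x\|\le1$ we always have $r_t(x)\le1$. Considering the smallest scale, if any, at which $x$ is familiar, we find that at safe times

$$
r_t(x)\le\frac1m+2\sum_\lambda\lambda\,\mathbf 1\{x\text{ is unfamiliar at }(t,\lambda)\}. \tag{9}
$$

**Step 4: stopping.** For $i\le\lceil m/2\rceil$, let $\tau_i$ be the $i$-th safe time, or $m$ if there is none. These are stopping times. The process $\varphi(\Psi_t+\Delta_t^S)$ is a submartingale for the filtration $\mathcal F_t\vee\sigma(H_S)$. Optional stopping, Lemma A.2 and (8) give

$$
\mathbb E\varphi(\Psi_0+\Delta_0^S)-\mathbb E\varphi(\Psi_m)\le2\sum_{t<m}\mathbb E\big[\mathbf 1\{\tau_i=t\}\,r_t(\Delta_t^S)\big]+\frac1m .
$$

Average over $i$. Each $t<m$ equals at most one $\tau_i$. By (9) and (7), the average is at most

$$\frac3m+\frac8m\sum_{t<m}R_S^{(t)}\le\frac{CL^3}m.\qquad∎$$

## D Finite Samples: Proof of Theorem 6

A *record* $\omega$ lists the outcome and the action of every pipeline. A *plan* consists of at most $m$ pipelines and, for each $\ell\in\mathcal L$, a map from their actions to an action. There are finitely many plans, and each needs at most $mk$ queries.

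Let $u_{p,\ell}(\nu,\omega)\in[-1,1]$ be the expected $\ell$-loss of a mixture $\nu$ of plans on the record $\omega$, minus the $\ell$-loss of pipeline $p$. Put $K=|\mathcal C||\mathcal L|$.

Fix a probability vector $\alpha$ on $\mathcal C\times\mathcal L$ and a finitely supported law $Q$ of records. Draw $m-1$ pipelines independently from the first marginal of $\alpha$, and respond to their actions with the Bayes decisions under $Q$. Apply Proposition A.1 with the pipelines' actions as signals. By exchangeability, this mixture satisfies $\sum_{p,\ell}\alpha_{p,\ell}\,\mathbb E_Qu_{p,\ell}\le\varepsilon_m$.

The minimax theorem applies because the plans are finite in number and the payoffs are bounded. It gives a mixture $\nu(\alpha)$, which can be chosen measurably in $\alpha$, such that

$$\sum_{p,\ell}\alpha_{p,\ell}\,u_{p,\ell}(\nu(\alpha),\omega)\le\varepsilon_m\qquad\text{for every record }\omega .$$

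Process the records $\omega_1,\dots,\omega_N$ in order. Choose $\alpha_i$ by exponential weights on the earlier payoffs, and put $\nu_i=\nu(\alpha_i)$. For payoffs in $[-1,1]$, exponential weights has regret at most $\sqrt{2N\log K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore

$$\max_{p,\ell}\frac1N\sum_iu_{p,\ell}(\nu_i,\omega_i)\le\varepsilon_m+\sqrt{\frac{2\log K}N}.$$

Each $\nu_i$ depends only on earlier records. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\eta$, replacing each $\omega_i$ by an expectation over a fresh record increases each of these $K$ averages by at most $\sqrt{2\log(K/\eta)/N}$. The mixture $\frac1N\sum_i\nu_i$ thus has the stated guarantee. ∎
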